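# Which Graph Spectral Distances Are Metrics, and Which Obey Rayleigh's Law?

Claude

*Autonomous unpublished manuscript*

## Abstract

The family of graph spectral distances (FGSD) of Verma and Zhang assigns to a function $f$ the quantity $S_f(x,y)=\sum_k f(\lambda_k)(\phi_k(x)-\phi_k(y))^2$, built from the combinatorial Laplacian. We ask which members share the two basic properties of effective resistance.

For continuous nonzero $f\ge0$ with $\inf f=0$, we prove that $S_f$ is a metric on every weighted graph if and only if $f$ is the Laplace transform of a measure satisfying an explicit family of subadditivity conditions. This class is strictly larger than the one generated from effective resistance by subordination, sums and limits.

We also prove that, for continuous $f\ge 0$, raising edge weights never raises $S_f$ if and only if $f$ is a Stieltjes function. If $f$ is $C^2$ and either monotone or bounded at infinity, adding edges to simple unweighted graphs already forces this conclusion.

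## 1 Introduction

Verma and Zhang [1] represent a graph by the multiset of values $S_f(x,y)$ and search for a good function $f$. They favor $f(\lambda)=1/\lambda$, the harmonic distance or effective resistance. Their uniqueness argument for that choice rests on Rayleigh's law: strengthening an edge never increases a resistance.

Letting $f$ vary raises two questions. By construction $S_f$ is a *squared* Euclidean distance, so it need not satisfy the triangle inequality. For which $f$ is it a metric on every graph? And for which $f$ does Rayleigh's law survive? Our contributions, all for continuous nonzero $f\ge0$, are the following.

- We give a necessary and sufficient condition for $S_f$ to be a metric on all weighted graphs, when $\inf f=0$.
- We characterize Rayleigh's law on weighted graphs, and on simple graphs when $f$ is $C^2$ and either monotone or bounded at infinity.
- We obtain new metrics. One is the variance of the difference between the times that a stationary random walk spends at $x$ and at $y$ during a fixed time window.
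- We show that, among the functions in the first item, $1/\lambda$ decays fastest and is the only one, up to scale, that allows a degenerate triangle. If $f(\lambda)=o(1/\lambda)$ at infinity, no power $S_f^\alpha$ with $\alpha>1/2$ is a metric on all simple graphs.

## 2 Related Work

Earlier work falls into three groups. The first treats kernels one at a time. Effective resistance is a metric [2, 3], and so is the forest distance given by $f(\lambda)=1/(1+t\lambda)$ [4]. Avrachenkov, Chebotarev and Rubanov [5] test a list of standard kernels for the triangle inequality and show, among other things, that the heat kernel fails it. Black et al. [6] study powers of $L^+$ and note that the squared biharmonic distance is not a metric. Bolin and Simas [7] extend the resistance metric to Whittle–Matérn metrics on compact metric graphs.

The second group concerns signs of entries of matrix functions. If $\psi$ is a nonzero Bernstein function, that is, a nonnegative function with completely monotone derivative, then $\psi(L)$ has nonpositive off-diagonal entries. This is Bochner's subordination [8, 9]. It makes $S_{1/\psi}$ the effective resistance of another graph. Hence the triangle inequality holds throughout the pointwise closed convex cone $\mathcal P$ generated by the functions $1/\psi$. This is the widest sufficient condition we know to follow directly from earlier work. Micchelli and Willoughby [9] relate such sign conditions to divided differences, and Step 1 in Section 4 follows their idea.

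The third group is Loewner's theory [10, 11]. It gives the easy direction of our Theorem 2, and it has been applied to Laplacians, for instance by Lyons [12]. Loewner's converse tests all ordered pairs of matrices against all vectors. Here we may only add edges, and may only test against vectors $e_x-e_y$. Conditionally definite Loewner matrices, which arise along the way, are studied in [13].

To our knowledge, neither characterization has been given before.

## 3 Metric and Monotone Members of FGSD

**Basic Setup:** Graphs are finite, undirected and connected. A weighted graph has a symmetric nonnegative weight matrix $W$, and a simple graph has all edge weights equal to 1. The Laplacian $L=D-W$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ and orthonormal eigenvectors $\phi_k$. For a real function $f$ on $(0,\infty)$, put
$$S_f(x,y)=\sum_{k\ge1}f(\lambda_k)\big(\phi_k(x)-\phi_k(y)\big)^2. \tag{1}$$
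In matrix functions we set $f(0)=0$. A *filter* is a continuous function $f:(0,\infty)\to[0,\infty)$ that is not identically zero.

**Triangle Inequality:** Suppose that $f(\lambda)=\int e^{-\lambda t}\,U(dt)$ for a nonnegative measure $U$. Let $\eta_r(t)=e^{-rt}$ for $t\ge0$ and $\eta_r(t)=0$ for $t<0$. For $r\ge0$ and $a,b>0$, define
$$H_r(a)=\int\big(\eta_r(t)-\eta_r(t-a)\big)\,U(dt),\qquad \Delta_r(a,b)=H_r(a)+H_r(b)-H_r(a+b).$$
Thus $H_0(a)=U([0,a))$, while $H_r(a)=f(r)-\int_{[a,\infty)}e^{-r(t-a)}U(dt)$ for $r>0$.

**Theorem 1 (Metric Filters)** *Let $f$ be a filter with $\inf f=0$. The following are equivalent.*

*(a) $S_f$ is a metric on every weighted graph.*

*(b) $f(\lambda)\to0$ as $\lambda\to\infty$, and $S_f$ is a metric on every weighted tree.*

*(c) $f$ is the Laplace transform of a nonnegative measure $U$ on $(0,\infty)$ such that*
$$H_r(a+b)\le H_r(a)+H_r(b)\qquad\text{for all } r\ge0 \text{ and } a,b>0. \tag{2}$$

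We call such an $f$ a *metric filter*. For $r=0$, condition (2) is the subadditivity familiar from renewal functions. The hypothesis $\inf f=0$ excludes filters that keep all pairs of vertices a fixed distance apart, however strongly they are joined.

**Rayleigh's Law:** We say that $f$ obeys Rayleigh's law on a class of graphs if $S_f^{G'}\le S_f^G$ entrywise whenever $G,G'$ belong to the class, have the same vertices, and satisfy $W'\ge W$ entrywise. A *Stieltjes function* has the form $c+\int_{[0,\infty)}\nu(ds)/(\lambda+s)$, with $c\ge0$, $\nu\ge0$ and a convergent integral.

**Theorem 2 (Monotone Filters)** *A filter obeys Rayleigh's law on weighted graphs if and only if it is a Stieltjes function. A $C^2$ filter that is monotone or bounded on $[1,\infty)$ obeys Rayleigh's law on simple graphs if and only if it is a Stieltjes function.*

The next result shows that Theorem 1 goes beyond the cone $\mathcal P$ of Section 2.

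**Theorem 3 (Metrics Beyond Subordination)** *Let $u:(0,\infty)\to[0,\infty)$ be nonzero, nonincreasing, convex and integrable near $0$. Then its Laplace transform is a metric filter.*

*In particular, fix $h>0$ and a weighted graph. Run the walk with generator $-L$ from the uniform distribution, and let $\ell_x$ be the time it spends at $x$ during $[0,h]$. Then $\operatorname{Var}(\ell_x-\ell_y)$ is a metric. It equals $\frac2N S_{f_h}(x,y)$, where*
$$f_h(\lambda)=\frac{\lambda h-1+e^{-\lambda h}}{\lambda^2},$$
*and $f_h\notin\mathcal P$.*

The last two results place the harmonic distance within the family.

**Theorem 4 (Structure of Metric Filters)** *Let $f$ be a metric filter.*

*(a) The function $\lambda f(\lambda)$ is nondecreasing.*

*(b) If $S_f(x,y)=S_f(x,z)+S_f(z,y)$ for three distinct vertices of some weighted graph, then $f(\lambda)=c/\lambda$ for a constant $c>0$.*

*(c) There is a Stieltjes function $g$ with $g\le f\le3g$. Hence raising any set of edge weights multiplies no value of $S_f$ by more than $3$.*

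**Theorem 5 (Fast Decay Requires the Square Root)** *Let $f$ be a filter with $\lambda f(\lambda)\to0$ as $\lambda\to\infty$. For every $\alpha>1/2$, the function $S_f^\alpha$ violates the triangle inequality on some simple graph.*

## 4 Proof of Theorem 1

**Notations:** A *network* is a weighted graph with a mass $m_v>0$ at each vertex. Put $\mathcal L=\operatorname{diag}(m)^{-1}L$. We define $S_f$ by (1), using the eigenvalues of $\mathcal L$ and eigenvectors orthonormal in $\ell^2(m)$. Weighted graphs are the networks with $m\equiv1$.

The walk $X$ with generator $-\mathcal L$ jumps from $v$ to $v'$ at rate $W_{vv'}/m_v$. Its heat kernel is
$$p_t(x,y)=\frac{\mathbb P_x(X_t=y)}{m_y}=\sum_{k\ge0}e^{-\lambda_kt}\phi_k(x)\phi_k(y),$$
and we put $p_t=0$ for $t<0$. The triangle inequality asks that the following *excess* be nonnegative:
$$T_f(x,y;z)=\frac{S_f(x,z)+S_f(z,y)-S_f(x,y)}2=\sum_{k\ge1}f(\lambda_k)\big(\phi_k(x)-\phi_k(z)\big)\big(\phi_k(y)-\phi_k(z)\big).$$

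Let $\varepsilon>0$ and $r\in\{0\}\cup[\varepsilon,\infty)$. For $t\ge0$,
$$|\eta_r(t)-\eta_r(t-a)|\le e^{\varepsilon(a-t)},\qquad\text{and so}\qquad |H_r(a)|\le f(\varepsilon)e^{\varepsilon a}. \tag{3}$$
By dominated convergence, $H_r(a)$ is continuous in $r>0$ and left-continuous in $a$. It is continuous at every $a$ that is not an atom of $U$.

**Lemma 1 (Bernstein's Theorem [8])** *Let $f\ge0$ be continuous on $(0,\infty)$. Suppose that its divided differences satisfy $(-1)^nf[a_0,\dots,a_n]\ge0$ for all $n\ge1$ and all distinct positive nodes. Then $f$ is the Laplace transform of a unique nonnegative measure on $[0,\infty)$.*

**Lemma 2 (Excess Formula)** *Let $f$ be the Laplace transform of a nonnegative measure $U$ on $[0,\infty)$, and let $x,y,z$ be distinct vertices of a network. Let $\sigma,\tau$ be independent copies of the hitting times of $z$ from $x$ and from $y$. Let $q_t\ge0$ be the heat kernel of the walk killed at $z$. Then*
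$$T_f(x,y;z)=\int q_t(x,y)\,U(dt)+\sum_{k\ge0}\phi_k(z)^2\;\mathbb E\,\Delta_{\lambda_k}(\sigma,\tau). \tag{4}$$

**Proof:** The strong Markov property gives $p_t(x,v)=q_t(x,v)+\mathbb E\,p_{t-\sigma}(z,v)$, and similarly from $y$. Taking $v=z$, we get
$$p_t(x,z)=\mathbb E\,p_{t-\sigma}(z,z),\qquad p_t(y,z)=\mathbb E\,p_{t-\tau}(z,z).$$
Taking $v=y$ and using $p_s(z,y)=p_s(y,z)$, we get
$$p_t(x,y)=q_t(x,y)+\mathbb E\,p_{t-\sigma-\tau}(z,z).$$
Since $p_t(z,z)=\sum_{k\ge0}\phi_k(z)^2\eta_{\lambda_k}(t)$ for all real $t$, it follows that
$$\begin{aligned}&p_t(x,y)-p_t(x,z)-p_t(y,z)+p_t(z,z)\\&\quad=q_t(x,y)+\sum_{k\ge0}\phi_k(z)^2\,\mathbb E\big[\eta_{\lambda_k}(t)-\eta_{\lambda_k}(t-\sigma)-\eta_{\lambda_k}(t-\tau)+\eta_{\lambda_k}(t-\sigma-\tau)\big].\end{aligned}$$
Integrate against $U$. The left side gives $T_f(x,y;z)$. On the right, Fubini's theorem applies by (3), because hitting times in a finite irreducible chain have a finite exponential moment. ∎

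**Lemma 3 (Slow Modes)** *Let $L_M=F_M+B_M$ be Laplacians of connected graphs, with $M\to\infty$, $F_M,B_M\succeq0$ and $\|B_M\|\le C$. Suppose that the nonzero eigenvalues of $F_M$ are at least $M$. Suppose that the columns of $J_M$ form an orthonormal basis of $\ker F_M$, of fixed dimension $d$, and that $J_M^TB_MJ_M\to A$ with $\dim\ker A=1$.*

*Then the eigenvalues of $L_M$ satisfy $\lambda_k\le C$ for $k<d$ and $\lambda_k\ge M$ for $k\ge d$. If $\|v_M\|=o(M)$ and $J_M^Tv_M\to\xi$, then for every continuous $g$ on $(0,\infty)$,*
$$\sum_{1\le k<d}g(\lambda_k)\langle v_M,\phi_k\rangle^2\to\xi^Tg(A)\xi.$$

**Proof:** The eigenvalue bounds are Weyl's inequalities. For $k<d$ we have $\|F_M\phi_k\|=\|(\lambda_k-B_M)\phi_k\|\le C$. Hence $\phi_k=J_M\psi_k+O(1/M)$ in norm, where $\psi_k=J_M^T\phi_k$.

Multiplying the eigenvalue equation by $J_M^T$ gives $J_M^TB_MJ_M\psi_k=\lambda_k\psi_k+O(1/M)$. Along any subsequence on which all these pairs $(\lambda_k,\psi_k)$ converge, the limits therefore form an orthonormal eigensystem of $A$. Only $k=0$ has limiting eigenvalue zero. Also $\langle v_M,\phi_k\rangle=\langle J_M^Tv_M,\psi_k\rangle+o(1)$. This gives the stated limit along every such subsequence, and compactness finishes the proof. ∎

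**Lemma 4 (Removing Masses)** *Let $f$ be a filter that vanishes at infinity, and take a network with rational masses. There are $c>0$ and weighted graphs $G_M$ containing its vertices such that $c\,S_f^{G_M}(x,y)\to S_f(x,y)$ for all $x,y$. If the network is a tree, so is each $G_M$.*

**Proof:** Multiplying all masses and weights by $c$ leaves $\mathcal L$ unchanged and divides $S_f$ by $c$. So we may assume that the masses are integers.

Attach $m_v-1$ leaves to each vertex $v$ by edges of weight $M$, and give every vertex unit mass. Let $F_M$ be the Laplacian of the new edges and $B_M$ that of the old ones. Let the columns of $J_M$ be the normalized indicators of the stars. Lemma 3 applies to $v_M=e_x-e_y$ with
$$A=\operatorname{diag}(m)^{-1/2}L\operatorname{diag}(m)^{-1/2},\qquad \xi=\operatorname{diag}(m)^{-1/2}(e_x-e_y).$$
Here $\xi^Tf(A)\xi$ is the distance $S_f(x,y)$ in the network. The remaining modes contribute at most $2\sup_{\lambda\ge M}f(\lambda)$, which tends to zero. ∎

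**Proof that (c) implies (a):** Every term in (4) is nonnegative. Moreover $f>0$ everywhere, so $S_f(x,y)>0$ for $x\ne y$.

**Proof that (a) implies (b):** Let $\mu\ge\lambda>0$. Take the triangle with $W_{xz}=W_{yz}=\lambda/3$ and $W_{xy}=(\mu-\lambda/3)/2$. The vectors $(1,1,-2)$ and $(1,-1,0)$ have eigenvalues $\lambda$ and $\mu$, so
$$T_f(x,y;z)=\tfrac32f(\lambda)-\tfrac12f(\mu).$$
Hence $\limsup_{\mu\to\infty}f(\mu)\le3\inf f=0$.

**Proof that (b) implies (c):** By Lemma 4, $T_f\ge0$ on every tree network with rational masses. We use two families of such networks, indexed by an integer $K\to\infty$.

**Step 1: $f$ is a Laplace transform.** Fix distinct $a_0,\dots,a_n>0$ with $n\ge1$. Take the path $v_0,\dots,v_{n+1}$, with mass $K^j$ at $v_j$ and weight $a_jK^j$ on $v_jv_{j+1}$.

Then $\mathcal L$ converges to the upper bidiagonal matrix $\mathcal L_\infty$ with diagonal $(a_0,\dots,a_n,0)$ and superdiagonal $(-a_0,\dots,-a_n)$. The eigenvalues of $\mathcal L_\infty$ are simple, and the eigenvalue of $\mathcal L$ that tends to zero is exactly zero. Hence $f(\mathcal L)\to f(\mathcal L_\infty)$.

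Put $x=v_0$, $y=v_n$ and $z=v_{n+1}$. Since $f(\mathcal L)_{vv'}=m_{v'}\sum_{k\ge1}f(\lambda_k)\phi_k(v)\phi_k(v')$, we have
$$0\le K^nT_f(x,y;z)=f(\mathcal L)_{xy}+K^{-1}\big(f(\mathcal L)_{zz}-f(\mathcal L)_{xz}-f(\mathcal L)_{yz}\big).$$
By the standard formula for a function of a bidiagonal matrix, the right side tends to
$$f(\mathcal L_\infty)_{xy}=(-1)^na_0\cdots a_{n-1}\,f[a_0,\dots,a_n].$$
Lemma 1 now gives $U$. It has no atom at $0$, because $f$ vanishes at infinity.

**Step 2: isolating one term of (4).** Fix $r\ge0$, $a,b>0$ and $n\ge1$. Start from a vertex $z$ of mass 1 and attach the following.

- A path $z=x_0,x_1,\dots,x_n=x$, with mass $K^{-j}$ at $x_j$ and weight $(n/a)K^{-j}$ on $x_{j-1}x_j$.
- A second such path ending at $y$, with $b$ in place of $a$.
- If $r>0$, one vertex of mass $K$, joined to $z$ with weight $r$.

Since $z$ separates $x$ from $y$, we have $q_t(x,y)=0$.

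On the first path the walk moves toward $z$ at rate $n/a$ and away from $z$ at rate $n/(aK)$. The second path is similar. So $\mathcal L$ converges to a matrix that is triangular in a suitable order and has exactly one zero on its diagonal. In particular, $\lambda_1$ stays bounded away from zero. The probability measure $\sum_k\phi_k(z)^2\delta_{\lambda_k}$ has moments $(\mathcal L^j)_{zz}\to r^j$, and so it converges weakly to $\delta_r$.

Let $A_K$ be the block of $\mathcal L$ indexed by $x_1,\dots,x_n$. The density of $\sigma$ is $(n/a)(e^{-tA_K})_{x_nx_1}$. It converges pointwise to the density of $\sigma_n$, a sum of $n$ independent exponential variables of mean $a/n$. Likewise, the density of $\tau$ converges to that of a corresponding sum $\tau_n$ of total mean $b$.

The matrices $A_K$ converge, and their limit has spectrum $\{n/a\}$. Apply Cauchy's integral formula to $e^{-tA_K}$ and to its counterpart on the second path. It shows that, for some $\varepsilon>0$ and all large $K$, both densities are at most $Ce^{-2\varepsilon t}$. Decrease $\varepsilon$ so that also $\lambda_1\ge\varepsilon$.

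By (3) and dominated convergence,
$$\mathbb E\,\Delta_\lambda(\sigma,\tau)\to\mathbb E\,\Delta_\lambda(\sigma_n,\tau_n)\quad\text{uniformly for }\lambda\in\{0\}\cup[\varepsilon,\infty).$$
The limit is bounded and continuous on this closed set. Letting $K\to\infty$ in (4), we obtain
$$\mathbb E\,\Delta_r(\sigma_n,\tau_n)\ge0. \tag{5}$$

**Step 3: making the delays deterministic.** This is Erlang's method of stages. As $n\to\infty$, we have $(\sigma_n,\tau_n)\to(a,b)$ in probability. For small $\varepsilon$, the moments $\mathbb E\,e^{2\varepsilon(\sigma_n+\tau_n)}$ are bounded in $n$. By (3), the variables $\Delta_r(\sigma_n,\tau_n)$ are therefore uniformly integrable.

Hence (5) gives $\Delta_r(a,b)\ge0$ whenever none of $a$, $b$, $a+b$ is an atom of $U$. For general $a,b$, apply this to $(a-\delta,b-\delta)$ with $\delta\downarrow0$ outside a countable set, and use left-continuity. Theorem 1 follows. ∎

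**Variant of Theorem 1:** When vertex masses are allowed, no assumption on $\inf f$ is needed. A filter gives a metric on every network if and only if it is the Laplace transform of a nonnegative measure on $[0,\infty)$ satisfying (2). Indeed, Lemma 2 and Steps 1–3 allow an atom at $0$, and Lemma 4 is no longer required.

## 5 Proof of Theorem 2

Call $g$ *operator decreasing* if $0\prec A\preceq B$ implies $g(B)\preceq g(A)$ for matrices of all sizes. We use the convention $g[\mu,\mu]=g'(\mu)$.

**Lemma 5 (Loewner's Theorem [10, 11, 8])** *A $C^1$ function $g$ on $(0,\infty)$ is operator decreasing if and only if $(g[\mu_j,\mu_k])_{j,k}$ is negative semidefinite for every finite set of positive nodes. A nonnegative function on $(0,\infty)$ is operator decreasing if and only if it is a Stieltjes function.*

**Lemma 6 (Removing Weights)** *To each weighted graph $G$ and each large integer $M$ one can assign a simple graph $G_M$ with the following properties. For every vertex $x$ of $G$, it has a vertex $\hat x$ with a pendant neighbor $x^*$. If $W'\ge W$, then $G_M$ is a spanning subgraph of $G'_M$. If $g$ is real and continuous on $(0,\infty)$, and $\lambda g(\lambda)\to\kappa\in\mathbb R$ at infinity, then for $x\ne y$,*
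$$M\,S_g^{G_M}(\hat x,\hat y)\to S_g^G(x,y)+2\kappa. \tag{6}$$

**Proof:** Replace each $x$ by a clique $C_x$ on $M$ vertices. Choose $\hat x\in C_x$ and attach a leaf $x^*$ to it. For each pair $x\ne y$, split the complete bipartite graph between $C_x$ and $C_y$ into perfect matchings. List its edges one matching after another, in an order independent of $W$, and keep the first $\lfloor MW_{xy}\rfloor$. The inclusion property is immediate.

Let $F_M$ be the Laplacian of the clique edges and $B_M$ that of all other edges. The latter edges form a graph of bounded degree, so $\|B_M\|\le C$. An orthonormal basis of $\ker F_M$ consists of the $2N$ vectors $\mathbf 1_{C_x}/\sqrt M$ and $e_{x^*}$. In this basis, $J_M^TB_MJ_M\to L\oplus I_N$.

Apply Lemma 3 to $v_M=\sqrt M(e_{\hat x}-e_{\hat y})$, for which $\xi=(e_x-e_y,0)$. The modes with $k<2N$ contribute $S_g^G(x,y)+o(1)$ to the left side of (6). Taking $g=1$ shows that they carry only $O(1)$ of the squared norm $\|v_M\|^2=2M$.

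All other eigenvalues lie in $[M,M+C]$, where $g=(\kappa+o(1))/M$. Those modes contribute $2\kappa+o(1)$. ∎

**Proof of the theorem:** A Stieltjes function obeys Rayleigh's law, by Lemma 5 applied to $L\preceq L'$ on $\mathbf 1^\perp$. It remains to prove the two converses.

**Case I: weighted graphs.** We prove slightly more, for use in Case II. Let $g$ be real and continuous on $(0,\infty)$ and bounded below on $[1,\infty)$, and suppose that it obeys Rayleigh's law on weighted graphs. We show that $g(\infty)$ exists and that $g-g(\infty)$ is a Stieltjes function.

A single edge of weight $w$ has $S_g=2g(2w)$. So $g$ is nonincreasing and has a finite limit at infinity. By Lemma 5, it suffices to show that $g$ is operator decreasing.

Scaling all weights shows that $g(\theta\,\cdot)$ obeys Rayleigh's law for each $\theta>0$. Average over $\theta$ against smooth probability densities with supports shrinking to $1$. This gives smooth functions that satisfy the same hypotheses and converge pointwise to $g$. Pointwise limits of operator decreasing functions are operator decreasing, so we may assume that $g$ is smooth.

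Fix $0=\mu_0<\mu_1<\dots<\mu_{n+1}$ and $\xi_1,\dots,\xi_n\in\mathbb R$. On $\mathbb R^{n+4}$, let $Q_k$ be the orthogonal projection onto the zero-sum vectors supported on $\{k,\dots,n+4\}$. It is a positive multiple of the Laplacian of a clique. Therefore
$$L_0=\sum_{k=1}^{n+1}(\mu_k-\mu_{k-1})Q_k$$
is a Laplacian whose off-diagonal entries are all strictly negative.

For $k\le n$, write $Q_k-Q_{k+1}=\psi_k\psi_k^T$. Then $\psi_k$ spans the $\mu_k$-eigenspace of $L_0$. The $\mu_{n+1}$-eigenspace contains the orthogonal vectors
$$v=e_{n+1}-e_{n+2},\qquad b=e_{n+3}-e_{n+4}.$$
Define the skew-symmetric matrix
$$Z=\sum_{k=1}^n\big(\psi_k(\xi_kv+b)^T-(\xi_kv+b)\psi_k^T\big).$$
It satisfies $Z\mathbf 1=0$, $Zv=2\sum_k\xi_k\psi_k$ and $Zb=2\sum_k\psi_k$. For small $\varepsilon$, the matrix $L_\varepsilon=e^{-\varepsilon Z}L_0e^{\varepsilon Z}$ is still the Laplacian of a complete weighted graph.

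Let $E_k$ be the spectral projection of $L_\varepsilon$ at $\mu_k$, and put $c_k=v^TE_kb$. For $k\le n$,
$$c_k=\langle e^{\varepsilon Z}v,\psi_k\rangle\langle e^{\varepsilon Z}b,\psi_k\rangle=4\varepsilon^2\xi_k+O(\varepsilon^3).$$
Also $c_{n+1}=-\sum_{k\le n}c_k$, because $v\perp b$.

Adding $t\,bb^T$ with $t>0$ raises one edge weight. The Daleckii–Krein formula [11] and Rayleigh's law give
$$\sum_{j,k\le n+1}g[\mu_j,\mu_k]c_jc_k=\frac d{dt}\Big|_{t=0}v^Tg(L_\varepsilon+t\,bb^T)v\le0.$$
Divide by $16\varepsilon^4$ and let $\varepsilon\to0$. With $s=\sum_k\xi_k$, we obtain
$$\sum_{j,k\le n}g[\mu_j,\mu_k]\xi_j\xi_k-2s\sum_{j\le n}g[\mu_j,\mu_{n+1}]\xi_j+s^2g'(\mu_{n+1})\le0.$$
Since $g$ has a finite limit, we can let $\mu_{n+1}\to\infty$ along a sequence on which $g'\to0$. The last two terms then vanish. By Lemma 5, $g$ is operator decreasing.

**Case II: simple graphs.** Let $f$ be a $C^2$ filter that obeys Rayleigh's law on simple graphs. Comparing $K_n$ with $K_n$ minus an edge, at the ends of that edge, gives $f(n)\le f(n-2)$ for $n\ge3$. So a monotone $f$ is bounded on $[1,\infty)$, and we may assume boundedness.

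Define a continuous function $g$ by
$$f(\lambda)=f(1)+f'(1)(\lambda-1)+(\lambda-1)^2g(\lambda). \tag{7}$$
Boundedness gives $\lambda g(\lambda)\to-f'(1)$.

In the graph $G_M$ of Lemma 6, put $v=e_{x^*}-e_{y^*}$. Since $x^*$ and $y^*$ are leaves, $(L_M-I)v=-(e_{\hat x}-e_{\hat y})$, and this vector is orthogonal to $v$. Substituting in (7) gives the exact identity
$$S_f^{G_M}(x^*,y^*)=2f(1)+S_g^{G_M}(\hat x,\hat y).$$
By (6),
$$M\big(S_f^{G_M}(x^*,y^*)-2f(1)\big)\to S_g^G(x,y)-2f'(1).$$
Since $W'\ge W$ implies $G_M\subseteq G'_M$, the function $g$ obeys Rayleigh's law on all weighted graphs. It vanishes at infinity, so Case I gives $g(\lambda)=\int\nu(ds)/(\lambda+s)$ with $\nu\ge0$.

For fixed $s$, the functions $(\lambda-1)^2/(\lambda+s)$ and $(1+s)^2/(\lambda+s)$ differ by an affine function of $\lambda$. Differentiating (7) twice therefore gives
$$f''(\lambda)=\int\frac{2(1+s)^2}{(\lambda+s)^3}\,\nu(ds).$$
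Thus $f$ is convex and bounded at infinity. So $f'\to0$, and $f(\infty)\ge0$ exists. By Tonelli's theorem,
$$f(\lambda)=f(\infty)+\int_\lambda^\infty(t-\lambda)f''(t)\,dt=f(\infty)+\int\frac{(1+s)^2}{\lambda+s}\,\nu(ds).$$
This is a Stieltjes function. ∎

## 6 Proof of Theorem 3

Take $U(dt)=u(t)\,dt$. Since $u$ is nonincreasing, $H_0(a)=\int_0^au$ is subadditive. For $r>0$, convexity gives
$$\Delta_r(a,b)=\int_0^\infty e^{-rt}\big(u(t)-u(t+a)-u(t+b)+u(t+a+b)\big)\,dt\ge0.$$
Theorem 1 now proves the first claim.

The Laplace transform of $u(t)=(h-t)_+$ is $f_h$. Put $v=e_x-e_y$. By stationarity, $\ell_x-\ell_y$ has mean zero and
$$\operatorname{Var}(\ell_x-\ell_y)=\frac2N\int_0^h(h-t)\,v^Te^{-tL}v\,dt=\frac2N S_{f_h}(x,y).$$

It remains to separate $f_h$ from $\mathcal P$. Bernstein functions are concave. The class of positive functions with concave reciprocal is closed under sums, because
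$$\frac1{f_1+f_2}=\min_{s+t=1}\Big(\frac{s^2}{f_1}+\frac{t^2}{f_2}\Big).$$
Hence every positive member of $\mathcal P$ has a concave reciprocal. However, as $\lambda\to\infty$,
$$\frac1{f_h(\lambda)}-\frac\lambda h-\frac1{h^2}=\frac1{h^3\lambda}+O(\lambda^{-2}).$$
This expression is eventually positive, whereas a concave function on $(0,\infty)$ that tends to zero at infinity is nonpositive. So $1/f_h$ is not concave. ∎

## 7 Proof of Theorem 4

**(a)** Let $\sigma,\tau$ be independent exponential variables of rate $\lambda$. Then $\mathbb E\,H_0(\sigma)=f(\lambda)$ and
$$\mathbb E\,H_0(\sigma+\tau)=\int(1+\lambda t)e^{-\lambda t}\,U(dt)=f(\lambda)-\lambda f'(\lambda).$$
Hence $(\lambda f)'=\mathbb E\,\Delta_0(\sigma,\tau)\ge0$.

**(b)** All terms in (4) are nonnegative, and $\phi_0(z)^2=1/N$. Equality therefore forces $\mathbb E\,\Delta_0(\sigma,\tau)=0$. The densities of the two hitting times are analytic on $(0,\infty)$ and not identically zero, so they are positive almost everywhere.

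Thus $\Delta_0=0$ almost everywhere, and then everywhere by left-continuity. A nonnegative additive function on $(0,\infty)$ is linear. So $U(dt)=c\,dt$ and $f(\lambda)=c/\lambda$.

**(c)** We use the classical concave majorant of a modulus of continuity, due to Stechkin. Monotonicity and subadditivity give $H_0(t)\le(1+t/a)H_0(a)$ for all $a,t>0$. Therefore
$$\widetilde H(t)=\inf_{a>0}\,(1+t/a)H_0(a)$$
is concave and nondecreasing, and $H_0\le\widetilde H\le2H_0$. Since $\widetilde H(0+)=0$, we can write $\widetilde H(t)=ct+\int\min(t,h)\,\rho(dh)$, with $c\ge0$ and a measure $\rho\ge0$ on $(0,\infty)$.

Now $f(\lambda)=\lambda\int_0^\infty e^{-\lambda t}H_0(t)\,dt$. Hence $f\le\tilde f\le2f$, where
$$\tilde f(\lambda)=\frac c\lambda+\int\frac{1-e^{-\lambda h}}\lambda\,\rho(dh).$$
For $s>0$,
$$\frac s{1+s}\le1-e^{-s}\le\min\Big(1,\frac{2s}{2+s}\Big)\le\frac32\cdot\frac s{1+s}.$$
So the Stieltjes function
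$$g(\lambda)=\frac12\Big(\frac c\lambda+\int\frac{\rho(dh)}{\lambda+1/h}\Big)$$
satisfies $2g\le\tilde f\le3g$, which gives $g\le f\le3g$. If $W'\ge W$, Theorem 2 gives $S_f^{G'}\le3S_g^{G'}\le3S_g^G\le3S_f^G$. ∎

## 8 Proof of Theorem 5

Choose $\mu$ with $f(\mu)>0$. Take the path network $v_0,\dots,v_4$ with masses $(1,K^{-1},K^{-1},K^{-1},1)$ and all weights equal to $2\mu$.

Apply the min–max principle to the subspace of functions vanishing at both ends. It gives $\lambda_2\ge cK$ for a constant $c>0$. Since $\sum_k(\phi_k(x)-\phi_k(y))^2=1/m_x+1/m_y\le2K$ for $x\ne y$, the modes with $k\ge2$ contribute at most
$$2K\sup_{\lambda\ge cK}f(\lambda)\to0$$
to any distance.

The linear function $i-2$ is orthogonal to the constants, and its Rayleigh quotient shows that $\lambda_1\le\mu$. So $\phi_1$ has bounded energy and bounded end values, and is therefore bounded. Any subsequential limit $\phi$ is harmonic at the three inner vertices. It also satisfies $\phi(v_0)+\phi(v_4)=0$ and $\phi(v_0)^2+\phi(v_4)^2=1$. Thus $\phi(v_i)=\pm(i-2)/\sqrt8$, whose energy is $\mu$. It follows that $\lambda_1\to\mu$ and
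$$S_f(v_i,v_j)\to f(\mu)(i-j)^2/8.$$

Since $4^\alpha>2$, for a large integer $K$ we have
$$S_f(v_1,v_3)^\alpha>S_f(v_1,v_2)^\alpha+S_f(v_2,v_3)^\alpha.$$
This inequality is strict and unchanged by rescaling $S_f$. Lemma 4 transfers it to a weighted graph. Lemma 6, with $\kappa=0$, then transfers it to a simple graph. ∎

## 9 Examples and Scope

| Filter | Metric | Rayleigh's law |
|---|---|---|
| $(\lambda+\kappa)^{-s}$, with $\kappa\ge0$ and $0<s\le1$ (includes harmonic) | yes | yes |
| $f_h$ (occupation variance) | yes | no |
| $(1-e^{-\lambda h})/\lambda$ (resistance truncated in time) | no | no |
| $(\lambda+\kappa)^{-s}$, with $\kappa\ge0$ and $s>1$ (includes biharmonic) | no | no |
| $e^{-t\lambda}$, with $t>0$ (heat diffusion) | no | no |

Table 1: Whether each property holds on all weighted graphs.

**Verification:** A Stieltjes filter that vanishes at infinity is the Laplace transform of a completely monotone density, so it is a metric filter by Theorem 3. This settles the first row. With Theorem 2, it also shows that each "no" under Metric forces a "no" under Rayleigh's law.

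In the second row, $(h-t)_+$ is not completely monotone. In the third row, for $r>0$ the function $H_r(a)=e^{-rh}(e^{ra}-1)/r$ is strictly superadditive on $(0,h]$. The last two rows follow from Theorem 5.

**Weights are needed in Theorem 1:** Consider $f(\lambda)=16/(1+\lambda)+e^{-\lambda}$. Its measure has a unit atom at $1$, so $H_0(1+a)-H_0(1)\ge1>H_0(a)$ for small $a$. Hence $f$ is not a metric filter.

Nevertheless, $S_f$ is a metric on every simple graph. Let $d$ be the degree of $z$. The walk enters $z$ at rate at most 1, so $\mathbb E(1-e^{-\sigma})\ge1/2$, and the same holds for $\tau$. For the filter $1/(1+\lambda)$ we have $\Delta_r(a,b)=(1-e^{-a})(1-e^{-b})/(1+r)$. Formula (4) and Jensen's inequality then give
$$T_{1/(1+\lambda)}(x,y;z)\ge\frac1{4(1+d)}\ge\frac1{8d}.$$
The forward equation gives $\partial_tp_t(x,z)\le1-d\,p_t(x,z)$, so $p_t(x,z)\le1/d$, and likewise for $y$. Hence $T_{e^{-\lambda}}\ge-2/d$ and $T_f\ge0$.

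**The hypothesis $\inf f=0$ is needed:** On a weighted graph, for distinct $x,y,z$, write $T_f=\sum_kf(\lambda_k)c_k$. Then $\sum_kc_k=1$, and $\sum_k|c_k|\le2$ by the Cauchy–Schwarz inequality. So every $f$ with values in $[1,3]$ gives a metric, whether or not it is a Laplace transform.

**Note:** We do not classify the filters with $\inf f>0$ that give metrics when all masses equal 1, nor the filters that give metrics on simple graphs only. The normalized Laplacian is not treated.

## References

[1] S. Verma and Z.-L. Zhang. Hunt for the unique, stable, sparse and fast feature learning on graphs. *NIPS*, 2017.

[2] G. E. Sharpe. Solution of the (m+1)-terminal resistive network problem by means of metric geometry. *Proc. First Asilomar Conference on Circuits and Systems*, 1967.

[3] D. J. Klein and M. Randić. Resistance distance. *J. Math. Chem.* 12, 1993.

[4] P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Autom. Remote Control* 58, 1997.

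[5] K. Avrachenkov, P. Chebotarev and D. Rubanov. Similarities on graphs: kernels versus proximity measures. arXiv:1802.06284.

[6] M. Black, L. Lin, W.-K. Wong and A. Nayyeri. Biharmonic distance of graphs and its higher-order variants: theoretical properties with applications to centrality and clustering. *ICML*, 2024. arXiv:2406.07574.

[7] D. Bolin and A. B. Simas. Whittle–Matérn metrics and isotropic Gaussian processes on compact metric graphs. arXiv:2610.35732.

[8] R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

[9] C. A. Micchelli and R. A. Willoughby. On functions which preserve the class of Stieltjes matrices. *Linear Algebra Appl.* 23, 1979.

[10] K. Löwner. Über monotone Matrixfunktionen. *Math. Z.* 38, 1934.

[11] R. Bhatia. *Matrix Analysis*, Chapter V. Springer, 1997.

[12] R. Lyons. Comparing graphs of different sizes. arXiv:1602.06995.

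[13] R. Bhatia and T. Sano. Loewner matrices and operator convexity. *Math. Ann.* 344, 2009.
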